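\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\gph}{gph}

\title{\Large Potentiality under Moreau Smoothing:\\ Rigidity and Classification in Nonsmooth Convex Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing each player's objective by its Moreau envelope preserves the Nash equilibria of a convex game for every smoothing parameter $\eta>0$. Recent asynchronous best-response schemes exploit this invariance, and their analysis assumes that the smoothed game has an exact potential. We ask for which games, and for how many $\eta$, such a potential exists. First, when the strategy sets are bounded, we show that the smoothed game is a potential game for at most one $\eta$, unless no player's incentives depend on the others. Second, for arbitrary closed convex strategy sets, we classify the games that are potential for an unbounded set of $\eta$. They are exactly the orthogonal sums of private problems, convex functions of an isometric aggregate, and multi-affine games with a common curvature. No differentiability is assumed, and the dimensions and the number of players are arbitrary. Both results are sharp: a single parameter can occur in the first setting, and every finite set of parameters can occur in the second. Finally, we study the weaker requirement of a potential on the original strategy set, and characterize it for Nash--Cournot games with linear demand and at least three firms.
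\end{abstract}

\textbf{Key words.} nonsmooth games, potential games, Moreau envelope, best-response schemes, rigidity

\section{Introduction}

Exact potentials \cite{MS} are a principal tool for proving that players who update one at a time reach a Nash equilibrium (NE). This paper examines how they interact with player-wise Moreau smoothing. We consider a game with $N\ge2$ players in which player $i\in[N]$ solves
\[
\min_{x_i\in X_i} f_i(x_i,x_{-i}),
\]
where $X_i\subseteq\R^{n_i}$, $X\triangleq\prod_iX_i\subseteq\R^n$, and $f_i(\bullet,x_{-i})$ is convex and possibly nonsmooth. The objectives may be expectation-valued, since only the functions $f_i$ enter our results. Put $\bar f_i(x)\triangleq f_i(x)+\mathbf 1_{X_i}(x_i)$. In the \emph{Moreau-smoothed game} $\mathcal G^\eta$ of Xiao and Shanbhag \cite{XS}, player $i$ minimizes
\[
\bar f_i^\eta(x)\triangleq\min_{u\in\R^{n_i}}\left\{\bar f_i(u,x_{-i})+\tfrac1{2\eta}\|u-x_i\|^2\right\}
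\]
over $x_i\in\R^{n_i}$. Our object of study is the set
\[
\Lambda\triangleq\{\eta>0:\ \mathcal G^\eta\text{ is an exact potential game on }\R^n\}.
\]

\subsection{Related work}

Asynchronous best-response (BR) schemes for stochastic potential games were analyzed in \cite{LS}. Xiao and Shanbhag \cite{XS} observed that $\mathcal G^\eta$ has the same NE as the original game for every $\eta>0$, and derived rate and complexity guarantees for smoothed asynchronous schemes. These guarantees require the \emph{smoothed} objectives to have a potential on $X$ (assumptions (B2) and (D2) of \cite{XS}). The class for which this is proved there, $f_i(x)=g_i(x_i)+\sum_jh(x_j)$, has no strategic interaction, since a player's ranking of her own strategies does not depend on her rivals. For randomized smoothing, which is a linear operation, Xiao \cite{Xiao} showed that potentiality is preserved in a class of Lipschitz games. The Moreau envelope is nonlinear, and each player applies it to a different variable.

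Three other lines of work are close to ours. (I) Gribonval and Nikolova \cite{GN} used the symmetry of Jacobians to show that social shrinkage operators are not proximal maps, except when they reduce to shrinkage over non-overlapping groups. We apply the same test to the concatenated proximal maps of an arbitrary convex game. Conservative vector fields were also used in \cite{DLP} to construct best-response potentials. (II) The envelope solves a Hamilton--Jacobi equation in the time $\eta$, so our question resembles the compatibility problem for multi-time equations \cite{LR,DM}. There, each Hamiltonian has its own time. Here, the evolutions must agree at equal times, up to functions of the rivals' strategies. (III) One step of our classification uses the principle behind Darmois--Skitovich type theorems \cite{GO}: an identity between functions of independent linear forms forces those functions to be polynomials. None of these works determines $\Lambda$.

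\begin{tcolorbox}
\textbf{Gap:} Equilibria are invariant under Moreau smoothing for every $\eta>0$. To our knowledge, it has not been determined which games have the same invariance for potentiality.
\end{tcolorbox}

\subsection{Outline and contributions}

Section~\ref{s:prelim} collects preliminaries. Sections~\ref{s:bounded} and~\ref{s:general} contain the main results, Section~\ref{s:local} treats potentials on $X$, and Section~\ref{s:end} concludes. Table~\ref{tab} gives a summary.

\medskip
(I) \textbf{Bounded strategy sets.} If $\Lambda$ contains two values, then every player with a bounded strategy set is decoupled from her rivals. The two values may be arbitrarily small or arbitrarily close. The proof shows that potentiality conserves the range of a player's smoothed gradient up to translation, and that this is incompatible with further smoothing. A single value of $\eta$ can be achieved with genuine interaction.

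\medskip
(II) \textbf{General strategy sets.} The set $\Lambda$ is unbounded if and only if $\Lambda=(0,\infty)$. This holds exactly when the game is an orthogonal sum of private problems and of common objectives of the two forms
\[
g\Big(\sum_iU_ix_i\Big)\qquad\text{and}\qquad \tfrac\sigma2\|x\|^2+Q(x),
\]
where $g$ is convex, the $U_i$ are isometries, and $Q$ is affine in each player's variable. Potentiality of the original game is a conclusion here and is not assumed. For unconstrained real-analytic games, the possible sets $\Lambda$ are exactly $(0,\infty)$ and the finite sets.

\medskip
(III) \textbf{Potentials on $X$.} Results (I) and (II) concern $\mathcal G^\eta$ on its own strategy space $\R^n$. Assumption (B2) of \cite{XS} asks for a potential only on $X$, which is weaker, and we do not classify it completely. For strongly convex games on compact sets with nonempty interior, we show that it can hold for unbounded $\eta$ only if the BR map is a multi-affine gradient. For Nash--Cournot games with linear demand and $N\ge3$, we characterize it at each fixed $\eta$.

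\begin{table}[htb]
\centering\small
\begin{tabular}{llll}
\toprule
Setting & Potential exists & Conclusion & Result\\
\midrule
$X$ bounded & on $\R^n$, two values of $\eta$ & all players decoupled & Thm.~\ref{t:two}\\
$X$ closed, convex & on $\R^n$, unbounded set of $\eta$ & orthogonal splitting & Thm.~\ref{t:class}\\
$X=\R^n$, analytic & on a box, infinitely many $\eta$ & orthogonal splitting & Thm.~\ref{t:analytic}\\
strongly convex & on $X$, unbounded set of $\eta$ & multi-affine BR map & Prop.~\ref{p:BR}\\
Nash--Cournot & on $X$, one value of $\eta$ & affine proximal maps & Prop.~\ref{p:cournot}\\
\bottomrule
\end{tabular}
\caption{Consequences of potentiality of the smoothed game.}\label{tab}
\end{table}

\noindent\textbf{Notation.} We write $g^*$ for the convex conjugate, $\gph\partial g$ for the graph of the subdifferential, $\ri$ for the relative interior, and $\Pi_D$ for the projection onto $D$. A function of several players' variables is \emph{multi-affine} if it is affine in each player's variable when the others are fixed. Such functions are polynomials and are closed under pointwise limits. A real multi-affine function that is bounded below on the whole space is constant.

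\section{Preliminaries}\label{s:prelim}

\subsection{Moreau envelopes}

Let $g$ be a closed proper convex function on a Euclidean space, and let $g^t$ be its Moreau envelope with parameter $t$. The following facts are standard \cite{BC}.

\begin{proposition}\label{p:facts}
For $0<s<t$, the following hold.\\
(i) $g^t$ is convex and $\nabla g^t=(I-\prox_{tg})/t$ is $1/t$-Lipschitz. Hence $\nabla^2g^t$ exists almost everywhere (a.e.), is symmetric, and satisfies $0\preceq\nabla^2g^t\preceq I/t$.\\
(ii) $b\in\partial g(a)$ if and only if $\nabla g^t(a+tb)=b$.\\
(iii) With $\tau=t-s$, we have $(g^s)^\tau=g^t$, $\prox_{\tau g^s}(x)=x-\tau\nabla g^t(x)$, and $\nabla g^t(x)=\nabla g^s(x-\tau\nabla g^t(x))$.\\
(iv) $(g^t)^*=g^*+\frac t2\|\bullet\|^2$ and $g^t(tp)=\frac t2\|p\|^2-(g^*)^{1/t}(p)$.\\
(v) $g^t\to g$ pointwise as $t\downarrow0$.\hfill$\Box$
\end{proposition}

\begin{lemma}\label{l:limit}
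Let $D\triangleq\cl\dom g^*$. As $t\to\infty$, we have $t^{-1}(g^*)^{1/t}\to\frac12\dist^2(\bullet,D)$ pointwise, and $\nabla g^t(t\,\bullet)\to\Pi_D$ locally uniformly.
\end{lemma}
\begin{proof}
We have $t^{-1}(g^*)^{1/t}(p)=\min_{q\in D}\{t^{-1}g^*(q)+\frac12\|q-p\|^2\}$. Testing with a fixed $q\in\dom g^*$ bounds the limit superior. Replacing $g^*$ by an affine minorant bounds the limit inferior. By Proposition~\ref{p:facts}-(iv), the gradient of this function is $p-\nabla g^t(tp)$. Pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of gradients \cite[Theorem 25.7]{Rock}.
\end{proof}

\subsection{Potentiality of the smoothed game}

The next assumption is in force throughout, except in Proposition~\ref{p:cournot}.

\medskip
\emph{Assumption} A. (A1) Each $X_i$ is nonempty, closed, and convex. (A2) Each $f_i:\R^n\to\R$ is continuous, and is convex in $x_i$.

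\medskip
Define $F^\eta\triangleq(F_i^\eta)_{i=1}^N$ by
\[
F_i^\eta(x)\triangleq\nabla_{x_i}\bar f_i^\eta(x)=\tfrac1\eta\big(x_i-\prox_{\eta\bar f_i(\bullet,x_{-i})}(x_i)\big).
\]
This map is continuous in $x$, because the proximal point is unique and locally bounded and the objectives are continuous.

\begin{definition}
The game $\mathcal G^\eta$ is \emph{potential} on a product set $Y$ if there is a function $\Phi_\eta$ such that $\bar f_i^\eta-\Phi_\eta$ does not depend on $x_i$ on $Y$, for every $i$. Player $i$ is \emph{decoupled} if $\bar f_i(x)=h_i(x_i)+c_i(x_{-i})$ on $\R^n$ for some function $h_i$ and some real-valued $c_i$.\hfill$\Box$
\end{definition}

On an open convex product set, potentiality means that $F^\eta=\nabla\Phi_\eta$ with $\Phi_\eta$ of class C$^1$. If $F^\eta$ is locally Lipschitz, this is equivalent to a.e.\ symmetry of its Jacobian. For $\eta\in\Lambda$, the function $\Phi_\eta$ is convex with a $1/\eta$-Lipschitz gradient in each player's variable separately.

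\section{Rigidity under bounded strategy sets}\label{s:bounded}

\subsection{A conservation law}

\begin{lemma}\label{l:conserve}
Let $s<t$ belong to $\Lambda$ and let $i\ne j$. Fix the strategies of the remaining players and write $(x,y)$ for $(x_i,x_j)$. Then for each $x$, the set $\{F_i^t(x,y):y\in\R^{n_j}\}$ is a translate of $\{F_i^s(x,y):y\in\R^{n_j}\}$.
\end{lemma}
\begin{proof}
Let $\tau=t-s$ and
\[
\Psi(x,y)\triangleq\min_w\left\{\Phi_s(x,w)+\tfrac1{2\tau}\|w-y\|^2\right\}.
\]
The functions $\Phi_s(x,\bullet)$ and $\bar f_j^s(x,\bullet)$ differ by a constant. By Proposition~\ref{p:facts}-(iii), so do $\Psi(x,\bullet)$ and $\bar f_j^t(x,\bullet)$. Hence $\Psi(x,y)=\Phi_t(x,y)+a(x)$ for some function $a$.

The minimizer $w(x,y)=y-\tau F_j^t(x,y)$ is continuous. The map $w(x,\bullet)$ is onto, because $w(x,y+\tau F_j^s(x,y))=y$. Moreover,
\[
\Phi_s(x',w(x',y))-\Phi_s(x,w(x',y))\le\Psi(x',y)-\Psi(x,y)\le\Phi_s(x',w(x,y))-\Phi_s(x,w(x,y)).
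\]
Since $\Phi_s$ is C$^1$, it follows that $\nabla_x\Psi(x,y)=F_i^s(x,w(x,y))$. Thus $a$ is differentiable and $F_i^t(x,y)+\nabla a(x)=F_i^s(x,w(x,y))$. Letting $y$ vary proves the claim.
\end{proof}

\subsection{At most one smoothing parameter}

The next lemma shows that the conserved sets must be singletons when the domains are bounded.

\begin{lemma}\label{l:family}
Let $C$ be compact and convex, let $\{g_y\}$ be a family of closed proper convex functions with domains in $C$, and let $0<s<t$. Suppose that for each $x$, the set $\{\nabla g_y^t(x)\}_y$ is a translate of $\{\nabla g_y^s(x)\}_y$. Then $\nabla g_y^s$ does not depend on $y$.
\end{lemma}
\begin{proof}
Let $\tau=t-s$. Let $\mathcal F$ be the closure of the set of pairs $(\nabla g_y^s,\nabla g_y^t)$ under locally uniform convergence. It is compact by the Arzel\`a--Ascoli theorem. Each $(G,\tilde G)\in\mathcal F$ consists of monotone maps with
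\begin{equation}\label{e:pair}
\tilde G(x)=G(x-\tau\tilde G(x)),\qquad x-t\tilde G(x)\in C.
\end{equation}
Let $S(x)$ and $\tilde S(x)$ be the sets of all values $G(x)$ and $\tilde G(x)$, respectively. They are the closures of the two sets in the hypothesis, so
\[
\Delta(x)\triangleq S(x)-S(x)=\tilde S(x)-\tilde S(x).
\]
The map $\Delta$ has a closed graph, and $\delta\triangleq\sup\{\|v\|:v\in\Delta(x)\text{ for some }x\}$ is finite by \eqref{e:pair}. Suppose that $\delta>0$.

\emph{Step 1: the supremum is attained along segments.} Let $v\in\Delta(x)$, say $\tilde G_1(x)=p$ and $\tilde G_2(x)=p-v$. Put $z_\theta\triangleq x-\tau p+\theta v$. By \eqref{e:pair}, $G_1(z_0)=p$ and $G_2(z_\tau)=p-v$. Monotonicity of $G_1$ and $G_2$ gives
\begin{equation}\label{e:segment}
\ip{G_1(z_\theta)-G_2(z_\theta)}{v}\ge\|v\|^2,\qquad\theta\in[0,\tau].
\end{equation}
In particular, $\Delta(z_0)$ contains a vector of norm at least $\|v\|$. Since $z_0=\frac stx+\frac\tau t(x-tp)$, we have $\dist(z_0,C)\le\frac st\dist(x,C)$. By iteration, the supremum defining $\delta$ may be restricted to a compact neighborhood of $C$, so it is attained.

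Fix $v$ with $\|v\|=\delta$ such that $K\triangleq\{x:v\in\Delta(x)\}$ is nonempty. For $x\in K$, choose $p(x)$ with $p(x),\,p(x)-v\in\tilde S(x)$. The vector $G_1(z_\theta)-G_2(z_\theta)$ has norm at most $\delta$, so by \eqref{e:segment} it equals $v$. Therefore
\begin{equation}\label{e:grow}
x-\tau p(x)+[0,\tau]v\subseteq K,\qquad\forall x\in K.
\end{equation}

\emph{Step 2: $p$ is constant on segments of $K$ parallel to $v$.} Let $x$ and $x'=x+\lambda v$ lie in $K$, with $0<\lambda<\tau/2$. Keep the notation of Step 1 at $x$, with $p=p(x)$. Write $p'\triangleq p(x')=\tilde G_3(x')$ and $d\triangleq p'-p$. Both $\tilde G_1(x')$ and $p'-v$ lie in $\tilde S(x')$, so $\ip{\tilde G_1(x')-p'+v}{v}\le\delta^2$. Together with the monotonicity of $\tilde G_1$, this gives
\[
\ip pv\le\ip{\tilde G_1(x')}{v}\le\ip{p'}v,\qquad\text{so}\quad\ip dv\ge0.
\]
Let $e\triangleq G_3(z_\tau)-p'$. The vector $G_3(z_\tau)-G_2(z_\tau)=e+d+v$ has norm at most $\|v\|$. Expanding its square yields $\ip ev\le-\frac12\|e+d\|^2$. Finally, $G_3(x'-\tau p')=p'$ and $z_\tau-(x'-\tau p')=\tau d+(\tau-\lambda)v$. Monotonicity of $G_3$ now gives
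\begin{align*}
0\le\tau\ip ed+(\tau-\lambda)\ip ev
&\le\lambda\ip ed-\tfrac{\tau-\lambda}2\big(\|e\|^2+\|d\|^2\big)\\
&\le\big(\lambda-\tfrac\tau2\big)\big(\|e\|^2+\|d\|^2\big).
\end{align*}
Hence $d=0$.

\emph{Step 3: contradiction.} Suppose $x+[0,\ell]v\subseteq K$ for some $\ell\ge0$. By Step 2, $p$ is constant on this segment. Then \eqref{e:grow} gives $x-\tau p+[0,\ell+\tau]v\subseteq K$, and \eqref{e:pair} gives $x-tp+[0,\ell]v\subseteq C$. Starting from $\ell=0$ and iterating, we find arbitrarily long segments in $C$. This is impossible, so $\delta=0$.
\end{proof}

\begin{theorem}[Two parameters force decoupling]\label{t:two}
Suppose Assumption A holds and $\Lambda$ contains two distinct values. Then every player with a bounded strategy set is decoupled. Consequently, if $X$ is bounded, either all players are decoupled and $\Lambda=(0,\infty)$, or $\Lambda$ has at most one element.
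\end{theorem}
\begin{proof}
Let $X_i$ be bounded and let $s<t$ lie in $\Lambda$. By Lemmas~\ref{l:conserve} and~\ref{l:family}, $F_i^s$ does not depend on $x_j$ for any $j\ne i$. By Proposition~\ref{p:facts}-(ii), the subdifferential of $\bar f_i(\bullet,x_{-i})$ does not depend on $x_{-i}$. A closed proper convex function is determined by its subdifferential up to a constant \cite[Theorem 24.9]{Rock}, so player $i$ is decoupled. If all players are decoupled, then $\sum_ih_i^\eta(x_i)$ is a potential for every $\eta$.
\end{proof}

\begin{example}[Exactly one parameter]\label{x:one}
Fix $\eta_0>0$, a finite convex function $h$, and a compact convex set $C$ with more than one point. Let $X_i=C$ and
\[
f_i(x)=h(x_i)-\tfrac1{\eta_0}\sum_{j\ne i}\ip{x_i}{x_j}.
\]
Write $\bar h=h+\mathbf 1_C$ and $\bar x=\sum_jx_j$. At $\eta=\eta_0$, the proximal point of every player is $\prox_{\eta_0\bar h}(\bar x)$. Hence $F^{\eta_0}$ is the gradient of $\bar h^{\eta_0}(\bar x)-\eta_0^{-1}\sum_{i<j}\ip{x_i}{x_j}$. No player is decoupled, so $\Lambda=\{\eta_0\}$ by Theorem~\ref{t:two}.\hfill$\Box$
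\end{example}

\section{Classification under general strategy sets}\label{s:general}

With unbounded strategy sets, interaction can survive smoothing at every $\eta$. The following definition will turn out to list all the ways in which this happens.

\begin{definition}\label{d:split}
The game \emph{splits} if there are orthogonal decompositions $\R^{n_i}=E_{i,0}\oplus\dots\oplus E_{i,R}$, with zero summands allowed and with components $x_{i,r}$, such that
\[
\bar f_i(x)=h_i(x_{i,0})+\sum_{r=1}^RP_r(x_{1,r},\dots,x_{N,r})+c_i(x_{-i}),\qquad\forall x\in\R^n,\ \forall i\in[N].
\]
Here $h_i$ is closed, proper, and convex, $c_i$ is real-valued, and each $P_r$ has one of two types.

(T1) \emph{Aggregative.} $P_r=g\big(\sum_{i\in I}U_ix_{i,r}\big)$, where $I=\{i:E_{i,r}\ne\{0\}\}$, the function $g$ is finite and convex on a Euclidean space $E$, and each $U_i:E_{i,r}\to E$ is a bijective linear isometry.

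(T2) \emph{Multi-affine with common curvature.} $P_r=\frac\sigma2\sum_i\|x_{i,r}\|^2+Q(x_{1,r},\dots,x_{N,r})$, where $\sigma\ge0$ and $Q$ is multi-affine.\hfill$\Box$
\end{definition}

\subsection{Rivals act by translations and tilts}

Throughout this subsection, $\Lambda$ is unbounded and limits in $t$ are taken along $\Lambda$. Put
\[
g_i\triangleq\bar f_i(\bullet,0),\qquad D_i\triangleq\cl\dom g_i^*,\qquad V_i\triangleq\operatorname{span}(D_i-D_i).
\]

\begin{proposition}\label{p:shift}
There are multi-affine maps $m_i(x_{-i})\in V_i$ and $k_i(x_{-i})\in V_i^\perp$ vanishing at the origin, and real-valued functions $c_i$, such that for all $x\in\R^n$ and $t>0$,
\begin{align}
\bar f_i(x)&=g_i\big(x_i-m_i(x_{-i})\big)+\ip{k_i(x_{-i})}{x_i}+c_i(x_{-i}),\label{e:shift}\\
F_i^t(x)&=\nabla g_i^t\big(x_i-m_i(x_{-i})\big)+k_i(x_{-i}).\label{e:shiftF}
\end{align}
\end{proposition}
\begin{proof}
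Write $y=x_{-i}$, $\varphi_y\triangleq\bar f_i(\bullet,y)^*$, $D(y)\triangleq\cl\dom\varphi_y$, and $e_t(p,y)\triangleq\varphi_y^{1/t}(p)$. For $t\in\Lambda$, Proposition~\ref{p:facts}-(iv) gives
\begin{equation}\label{e:diff}
e_t(p,y)-e_t(p',y)=\Phi_t(tp',y)-\Phi_t(tp,y)+\tfrac t2\big(\|p\|^2-\|p'\|^2\big).
\end{equation}
In each rival's variable, the right side has a $2/t$-Lipschitz gradient. So for fixed $p$ and $p'$, any finite pointwise limit of \eqref{e:diff}, or of \eqref{e:diff} divided by $t$, is multi-affine in $y$.

\emph{The domains.} By Lemma~\ref{l:limit}, $\dist^2(p,D(y))-\dist^2(p',D(y))$ is multi-affine in $y$. Differentiating in $p$ shows that $\Pi_{D(y)}(p)$ is multi-affine in $y$. The difference $\Pi_{D(y)}(p)-\Pi_{D(y)}(0)$ is bounded by $\|p\|$, so it is constant in $y$. Thus
\[
\Pi_{D(y)}(p)=\Pi_{D_i}(p)+k_i(y),\qquad\forall p,
\]
with $k_i$ multi-affine and $k_i(0)=0$. Taking ranges gives $D(y)=D_i+k_i(y)$. For $p\in\ri D_i$, the vector $-k_i(y)$ is normal to $D(y)$ at the relative interior point $p+k_i(y)$. Hence $k_i(y)\in V_i^\perp$.

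\emph{The values.} Let $\psi_y\triangleq\varphi_y(\bullet+k_i(y))$, so that $\ri\dom\psi_y=\ri D_i$ and $\psi_0=g_i^*$. For $p\in D_i$, orthogonality gives $e_t(p,y)=\psi_y^{1/t}(p)+\frac t2\|k_i(y)\|^2$. By \eqref{e:diff} and Proposition~\ref{p:facts}-(v), $\psi_y(p)-\psi_y(p')$ is multi-affine in $y$ for all $p,p'\in\ri D_i$. For $\lambda\in[0,1]$, the quantity
\[
\lambda\psi_y(p)+(1-\lambda)\psi_y(p')-\psi_y(\lambda p+(1-\lambda)p')
\]
is then multi-affine and nonnegative, so it does not depend on $y$. It follows that $\psi_y-\psi_0$ is affine on $\ri D_i$:
\begin{equation}\label{e:psi}
\psi_y(p)=g_i^*(p)+\ip{m_i(y)}p-c_i(y),\qquad m_i(y)\in V_i.
\end{equation}
The map $m_i$ is multi-affine because each $\ip{m_i(y)}{p-p'}$ is, and $m_i(0)=0$. A closed convex function is determined by its values on the relative interior of its domain, so \eqref{e:psi} holds for all $p$. Conjugation gives \eqref{e:shift}.

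Finally, $\ip p{k_i(y)}$ is constant for $p\in D_i$. By Proposition~\ref{p:facts}-(iv), the conjugate of $\bar f_i^t(\bullet,y)$ at $p+k_i(y)$ therefore equals $(g_i^t)^*(p)+\ip{m_i(y)}p$ plus a term independent of $p$. Conjugating again gives \eqref{e:shiftF}.
\end{proof}

\begin{proposition}\label{p:integrable}
There are multi-affine functions $W$ and $W_0$ with $m_i=\nabla_{x_i}W$ and $k_i=\nabla_{x_i}W_0$ for all $i$.
\end{proposition}
\begin{proof}
Fix $i\ne j$ and the strategies of the remaining players. The Jacobians $M_{ij}\triangleq\partial m_i/\partial x_j$ and $K_{ij}\triangleq\partial k_i/\partial x_j$ are then constant matrices. Put $z_i=x_i-m_i$ and $H_i^t=\nabla^2g_i^t$. The affine map $(x_i,x_j)\mapsto z_i$ is onto, so $H_i^t(z_i)$ is defined a.e. For $t\in\Lambda$, \eqref{e:shiftF} and the symmetry of the Jacobian give
\[
K_{ij}-H_i^t(z_i)M_{ij}=K_{ji}^\top-M_{ji}^\top H_j^t(z_j)\qquad\text{a.e.}
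\]
Letting $t\to\infty$ yields $K_{ij}=K_{ji}^\top$. Consequently, for a.e.\ $z$, the matrix $tH_i^t(z)M_{ij}$ lies in the compact convex set $\mathcal M\triangleq\{M_{ji}^\top S:0\preceq S\preceq I\}$.

Take a small ball centered in $\ri D_i$, on which $\Pi_{D_i}$ is affine with Jacobian $\Pi_{V_i}$. By Lemma~\ref{l:limit} and the divergence theorem, the mean of $tH_i^t(tp)$ over this ball tends to $\Pi_{V_i}$. Hence $M_{ij}=\Pi_{V_i}M_{ij}\in\mathcal M$, that is, $M_{ij}=M_{ji}^\top S$ with $0\preceq S\preceq I$. The same holds with $i$ and $j$ exchanged, so $M_{ij}$ and $M_{ji}$ have equal Frobenius norms. In an eigenbasis of $S$, this forces $M_{ji}^\top S=M_{ji}^\top$. Thus $M_{ij}=M_{ji}^\top$.

The polynomial fields $(m_i)_i$ and $(k_i)_i$ therefore have symmetric Jacobians with zero diagonal blocks, so they are gradients of multi-affine functions.
\end{proof}

\subsection{Indecomposable convex functions}

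A closed proper convex function $g$ on a Euclidean space $E\neq\{0\}$ is \emph{indecomposable} if it cannot be written as $g_1\circ\Pi_Y+g_2\circ\Pi_{Y^\perp}$ for a subspace $\{0\}\ne Y\ne E$. It is \emph{quadratic} if it is a polynomial of degree at most two.

\begin{lemma}\label{l:schur}
Let $g$ be indecomposable, let $t>0$, and put $H=\nabla^2g^t$.\\
(i) No subspace $\{0\}\ne Y\ne E$ is invariant under $H(z)$ for a.e.\ $z$. Hence a symmetric matrix that commutes with $H(z)$ for a.e.\ $z$ is a multiple of $I$.\\
(ii) If $g$ is finite and $H$ is a.e.\ constant, then $\dim E=1$ and $g$ is quadratic. In this case $H=\sigma/(1+t\sigma)$, where $\sigma=g''$.
\end{lemma}
\begin{proof}
(i) If $Y$ is invariant, the mixed derivatives of $g^t$ between $Y$ and $Y^\perp$ vanish, so $g^t$ decomposes. By Proposition~\ref{p:facts}-(iv), so do $g^*$ and $g$. For the second claim, apply the first to the eigenspaces of the matrix.

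(ii) By (i), $\dim E=1$. The graph of $\nabla g^t$ is a line, so $\gph\partial g$ is a line by Proposition~\ref{p:facts}-(ii). This line is not vertical because $g$ is finite.
\end{proof}

Potentiality constrains only second derivatives of the envelopes. The next lemma recovers the lost affine terms.

\begin{lemma}\label{l:drift}
Let $g,h:E\to\R$ be convex. Suppose that $g$ is indecomposable and not quadratic, and that $\dom g^*$ has nonempty interior. If $h^t-g^t$ is affine for all $t$ in an unbounded set $T\subseteq(0,\infty)$, then $h-g$ is constant.
\end{lemma}
\begin{proof}
Write $\nabla h^t=\nabla g^t+\ell_t$ and $\Sigma\triangleq\gph\partial g$. By Proposition~\ref{p:facts}-(ii),
\[
\gph\partial h=\Sigma+\gamma_t,\qquad\gamma_t\triangleq(-t\ell_t,\ell_t),\qquad\forall t\in T.
\]
All differences $\gamma_t-\gamma_s$ thus lie in the closed additive group $\Gamma\triangleq\{\gamma:\Sigma+\gamma=\Sigma\}$.

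\emph{Step 1: $t\ell_t$ is bounded.} Fix $s\in T$, and for $t>s$ write $\gamma_t-\gamma_s=(a_t,b_t)$. Then $a_t=-tb_t-(t-s)\ell_s$. Monotonicity of $\partial g$ gives $\ip{a_t}{b_t}\ge0$, and hence $\|b_t\|\le\|\ell_s\|$. The range of $\partial g$ is invariant under translation by $\pm b_t$, and so is its closure $D=\cl\dom g^*$. Therefore $b_t$ lies in the lineality space $L$ of $D$.

Choose $p\in\operatorname{int}D$ and $z\in\partial g^*(p)$. Then $z+a_t\in\partial g^*(p+b_t)$. The points $p+b_t$ lie in a compact subset of $p+L\subseteq\operatorname{int}D$, on which $\partial g^*$ is bounded. So $a_t=s\ell_s-t\ell_t$ is bounded.

\emph{Step 2: the limit of $t\ell_t$ is zero.} Along a sequence $t\to\infty$, we have $\gamma_t\to(-v,0)$ for some $v$. Since $\Gamma$ is closed, $(v-t\ell_t,\ell_t)\in\Gamma$ and $\gph\partial h=\Sigma+(-v,0)$. It remains to show that $v=0$.

A closed subgroup of a Euclidean space agrees near the origin with a linear subspace that it contains \cite[Chapter VII, \S1]{Bou}. Thus the whole line $\R(v-t\ell_t,\ell_t)$ lies in $\Gamma$ for infinitely many $t>1$. For $(a,b)\in\Gamma$ we have $\nabla g^1(z+a+b)=\nabla g^1(z)+b$. Differentiating along the line, at any $z$ where $H(z)\triangleq\nabla^2g^1(z)$ exists, gives $H(z)(v-(t-1)\ell_t)=\ell_t$. Equivalently,
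\[
\big(I+(t-1)H(z)\big)^{-1}H(z)v=\ell_t.
\]
The rational functions $r\mapsto(I+rH(z))^{-1}H(z)v$ for different $z$ agree at infinitely many points, so they coincide. Their Taylor coefficients at $r=0$ show that $H(z)^kv$ does not depend on $z$, for every $k\ge0$. The span $Y$ of these vectors is invariant under every $H(z)$, and $H(z)|_Y$ does not depend on $z$. If $v\ne0$, then $Y=E$ by Lemma~\ref{l:schur}-(i), and $g$ is quadratic by Lemma~\ref{l:schur}-(ii). This is a contradiction, so $v=0$ and $\partial h=\partial g$.
\end{proof}

\subsection{The classification}

\begin{theorem}[Invariance of potentiality]\label{t:class}
Under Assumption A, the following are equivalent: (i) $\Lambda$ is unbounded; (ii) $\Lambda=(0,\infty)$; (iii) the game splits.
\end{theorem}
\begin{proof}
(iii)$\Rightarrow$(ii). Envelopes act separately on orthogonal summands. A term of type (T1) has envelope $g^\eta(\sum_iU_ix_{i,r})$ for every player in $I$. For a term of type (T2), the gradient of player $i$'s envelope is $\nabla_{x_{i,r}}P_r/(1+\eta\sigma)$. So $\mathcal G^\eta$ has the potential obtained by adding the functions $h_i^\eta(x_{i,0})$, $g^\eta(\sum_iU_ix_{i,r})$, and $P_r/(1+\eta\sigma)$ over the respective blocks.

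The implication (ii)$\Rightarrow$(i) is trivial. We prove (i)$\Rightarrow$(iii) from Propositions~\ref{p:shift} and~\ref{p:integrable}.

\emph{Step 1: atoms.} We have $D_i\subseteq\ell_i+V_i$ for some $\ell_i\in V_i^\perp$, so $g_i(z)=g_i(\Pi_{V_i}z)+\ip{\ell_i}z$. Since $\nabla_{x_i}W_0\in V_i^\perp$ and $\nabla_{x_i}W\in V_i$, the function $W_0$ depends only on the components in the spaces $V_i^\perp$, and $W$ only on those in the spaces $V_i$. The terms $\ip{\ell_i+k_i}{x_i}$ in \eqref{e:shift} agree with $W_0+\sum_j\ip{\ell_j}{x_j}$ up to functions of $x_{-i}$. They form a block of type (T2) with $\sigma=0$.

Decompose each $V_i$ orthogonally into subspaces $E_\alpha$, called \emph{atoms}, so that $g_i|_{V_i}$ is a sum of indecomposable functions $g_\alpha$ on the $E_\alpha$. By the definition of $V_i$, each $\dom g_\alpha^*$ has nonempty interior in $E_\alpha$. Put
\[
m_\alpha\triangleq\nabla_{x_\alpha}W,\qquad z_\alpha\triangleq x_\alpha-m_\alpha,\qquad M_{\alpha\beta}\triangleq\partial m_\alpha/\partial x_\beta=M_{\beta\alpha}^\top,\qquad H_\alpha^t\triangleq\nabla^2g_\alpha^t.
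\]
The remaining part of $\bar f_i$ is the sum of $g_\alpha(z_\alpha)$ over the atoms of player $i$. The matrix $M_{\alpha\beta}$ is a polynomial in the variables other than $x_\alpha$ and $x_\beta$, and it vanishes if $\alpha$ and $\beta$ belong to the same player. For every fixed value of those other variables and every $t\in\Lambda$, the symmetry of the Jacobian in \eqref{e:shiftF} reads
\begin{equation}\label{e:intertwine}
H_\alpha^t(z_\alpha)M_{\alpha\beta}=M_{\alpha\beta}H_\beta^t(z_\beta)\qquad\text{for a.e. }(x_\alpha,x_\beta).
\end{equation}

\emph{Step 2: links.} Call $\alpha$ and $\beta$ \emph{linked} if $M_{\alpha\beta}\not\equiv0$, and fix the other variables so that $M\triangleq M_{\alpha\beta}\ne0$. By \eqref{e:intertwine}, $H_\alpha^tMM^\top=MH_\beta^tM^\top$ is symmetric, so $MM^\top$ commutes with $H_\alpha^t$ a.e. By Lemma~\ref{l:schur}-(i), $MM^\top$ is a multiple of $I$, and likewise so is $M^\top M$. Hence $M$ is $\lambda$ times a bijective isometry, for some $\lambda>0$.

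The domain $X_i$ of $\bar f_i(\bullet,x_{-i})$ does not depend on $x_{-i}$, so \eqref{e:shift} gives $\dom g_\alpha+m_\alpha=\dom g_\alpha$. As $x_\beta$ varies, $m_\alpha$ covers $E_\alpha$. Thus $g_\alpha$ is finite, and similarly so is $g_\beta$. By \eqref{e:intertwine} and Lemma~\ref{l:schur}-(ii), either both functions are quadratic, with the same second derivative, or neither is quadratic.

Mixed derivatives of $W$ between different connected components $\mathcal C$ of the graph of links vanish. Hence $W=\sum_{\mathcal C}W_{\mathcal C}$, where $W_{\mathcal C}$ depends only on the atoms in $\mathcal C$. For an isolated atom, $m_\alpha$ is constant and therefore zero. The isolated atoms of player $i$ make up $E_{i,0}$ and $h_i$. Two kinds of components remain.

\emph{Step 3: quadratic components.} Suppose $g_\alpha''=\sigma$ for all $\alpha\in\mathcal C$. The function
\[
P_{\mathcal C}\triangleq\sum_{\alpha\in\mathcal C}g_\alpha(x_\alpha)-\sigma W_{\mathcal C}
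\]
has type (T2), and $\partial P_{\mathcal C}/\partial x_\alpha=g_\alpha'(z_\alpha)$. So it agrees with the contribution of $\mathcal C$ to $\bar f_i$, up to a function of $x_{-i}$.

\emph{Step 4: non-quadratic components.} Let $\alpha,\beta\in\mathcal C$ be linked. If $\lambda\ne1$ in Step 2, then $(x_\alpha,x_\beta)\mapsto(z_\alpha,z_\beta)$ is an affine bijection. The two sides of \eqref{e:intertwine} are then functions of independent variables, so $H_\alpha^t$ is a.e.\ constant, contrary to Lemma~\ref{l:schur}-(ii). Hence $\|M_{\alpha\beta}\|\in\{0,1\}$ everywhere. A bounded polynomial is constant, so $U\triangleq-M_{\alpha\beta}$ is a fixed bijective isometry. This applies to every link in $\mathcal C$. Since $m_\alpha(0)=0$, every $z_\alpha$ with $\alpha\in\mathcal C$ is a linear function of $x$.

The linear function $w\triangleq z_\alpha-Uz_\beta$ depends on neither $x_\alpha$ nor $x_\beta$. For each value of $w$, put $h_w(z)\triangleq g_\beta(U^\top(z-w))$. Equation \eqref{e:intertwine} says that $\nabla^2h_w^t=\nabla^2g_\alpha^t$ a.e., for all $t\in\Lambda$. By Lemma~\ref{l:drift}, $h_w-g_\alpha$ is constant. Comparing with the value $w=0$ shows that $g_\alpha(\bullet-w)-g_\alpha$ is constant. After conjugation, $\ip w\bullet$ is constant on $\dom g_\alpha^*$, which has nonempty interior. Thus $w\equiv0$. We conclude that $z_\alpha=Uz_\beta$, and that $g_\beta(z_\beta)-g_\alpha(z_\alpha)$ is constant.

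Now fix $\alpha\in\mathcal C$ and compose these relations along paths. For every $\beta\in\mathcal C$, there is a bijective isometry $U_\beta$ such that $z_\alpha=U_\beta z_\beta$ and $g_\beta(z_\beta)-g_\alpha(z_\alpha)$ is constant. Since $\partial z_\beta/\partial x_\beta=I$, we get $\partial z_\alpha/\partial x_\beta=U_\beta$, and hence
\[
z_\alpha=\sum_{\beta\in\mathcal C}U_\beta x_\beta.
\]
For distinct $\beta,\beta'\in\mathcal C$, we have $\partial z_\beta/\partial x_{\beta'}=U_\beta^\top U_{\beta'}\ne0$, so $\beta$ and $\beta'$ belong to different players. Therefore $P_{\mathcal C}\triangleq g_\alpha(\sum_\beta U_\beta x_\beta)$ has type (T1). It agrees with the contribution of $\mathcal C$ to each $\bar f_i$, up to a function of $x_{-i}$. This completes the splitting.
\end{proof}

\begin{remark}
(i) A game that splits has the exact potential $\sum_ih_i+\sum_rP_r$ on $X$. (ii) In such a game, $X_i$ contains lines in all directions of $E_{i,0}^\perp$. So if $\Lambda$ is unbounded, every player whose strategy set contains no line, such as a nonnegative orthant, is decoupled. (iii) Terms of type (T1) may be nonsmooth, as in $\|\sum_ix_i\|_1$. Terms of type (T2) allow interactions of any order, as in $x_1x_2x_3$.\hfill$\Box$
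\end{remark}

For analytic games, infinitely many parameters suffice, however small they are. No finite number of parameters does.

\begin{theorem}[Analytic games]\label{t:analytic}
(i) Suppose Assumption A holds, $X=\R^n$, and each $f_i$ is real-analytic. If $\mathcal G^\eta$ is potential on a fixed nonempty open box for infinitely many $\eta$, then the game splits. In particular, $\Lambda$ is finite or equal to $(0,\infty)$.\\
(ii) Every finite subset of $(0,\infty)$ equals $\Lambda$ for some unconstrained two-player potential game whose objectives are real-analytic and strongly convex in each player's own variable.
\end{theorem}
\begin{proof}
(i) The vector $F_i^\eta(x)$ is the unique solution $p$ of $p-\nabla_{x_i}f_i(x_i-\eta p,x_{-i})=0$. The Jacobian of the left side in $p$ is $I+\eta\nabla^2_{x_i}f_i\succ0$ for $\eta\ge0$. By the implicit function theorem, $F^\eta(x)$ is analytic on $[0,\infty)\times\R^n$, including at $\eta=0$. Symmetry of its Jacobian on the box therefore implies symmetry on $\R^n$, so $\Lambda$ is infinite. If $\Lambda$ were bounded, it would accumulate in $[0,\infty)$, and the identity theorem in $\eta$ would give $\Lambda=(0,\infty)$. Hence $\Lambda$ is unbounded, and Theorem~\ref{t:class} applies.

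(ii) Let the finite set be $\{t_1,\dots,t_q\}$, and choose $t_0>0$ outside it. In $\R^{q+1}$, put
\[
A\triangleq\operatorname{diag}(1,\dots,q+1),\qquad\ell\triangleq(1,\dots,1)^\top,\qquad a(t)\triangleq t(I+tA)^{-1}\ell.
\]
The entries of $a(t)$ are $1/(t^{-1}+k)$. By the Cauchy determinant, any $q+1$ distinct values of $t$ give linearly independent vectors. Let $b_0,\dots,b_q$ be the basis dual to $a(t_0),\dots,a(t_q)$, and define
\[
\omega(z)\triangleq e^{-\ip{b_0}z^2}+\sum_{r=1}^q\cos(2\pi\ip{b_r}z),\qquad g(z)\triangleq\tfrac12z^\top Az+\varepsilon\omega(z).
\]
For small $\varepsilon>0$, $g$ is strongly convex. The periods of $\omega$ form the group $\sum_{r\ge1}\mathbb Za(t_r)$, since these are periods and are the only maximizers of $\omega$.

Let $f_1=f_2=g(x_1+x_2)+\ip\ell{x_1}$. With $u=x_1+x_2$, we have
\[
F_1^t(x)=\nabla g^t(u-t\ell)+\ell,\qquad F_2^t(x)=\nabla g^t(u).
\]
So $t\in\Lambda$ if and only if $\nabla g^t(\bullet+t\ell)-\nabla g^t$ is a constant $b$. By Proposition~\ref{p:facts}-(ii), this means that $\nabla g(\bullet+a)-\nabla g\equiv b$ for some $a$ and $b$ with $a+tb=t\ell$. Since $\omega$ and $\nabla\omega$ are bounded, the last identity holds if and only if $a$ is a period of $\omega$ and $b=Aa$. Thus $t\in\Lambda$ if and only if $a(t)$ is a period of $\omega$. By linear independence, this happens exactly for $t\in\{t_1,\dots,t_q\}$.
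\end{proof}

\section{Potentiality on the original strategy set}\label{s:local}

Assumptions (B2) and (D2) of \cite{XS} require a potential only on $X$, and Theorem~\ref{t:two} does not extend to this weaker requirement. For instance, let $X=[-1,1]^2$ and $f_1=f_2=\frac12\|x\|^2+bx_1x_2$ with $0<|b|\le1$. For $x\in X$, the unconstrained proximal points are feasible, so $\mathcal G^\eta$ is potential on $X$ for every $\eta$. The weaker requirement is nevertheless restrictive.

\subsection{Strongly convex games}

\begin{proposition}\label{p:BR}
Suppose Assumption A holds, each $X_i$ is compact with nonempty interior, and each $f_i(\bullet,x_{-i})$ is $\sigma$-strongly convex for some $\sigma>0$. If $\mathcal G^\eta$ is potential on $X$ for an unbounded set of $\eta$, then the BR map $B\triangleq(B_i(x_{-i}))_{i=1}^N$ is the gradient of a multi-affine function on $X$. For $N=2$, this means
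\[
B_1(x_2)=Mx_2+c_1,\qquad B_2(x_1)=M^\top x_1+c_2
\]
for some $M$, $c_1$, and $c_2$, so the NE are the solutions in $X$ of a linear system.
\end{proposition}
\begin{proof}
The proximal map of $\bar f_i(\bullet,x_{-i})$ is a contraction with factor $1/(1+\eta\sigma)$, and it fixes $B_i(x_{-i})$. Hence $x-\eta F^\eta(x)\to B(x)$ uniformly on $X$ as $\eta\to\infty$. So $B$ is continuous, and its integral around every closed polygonal path in $\operatorname{int}X$ vanishes. Thus $B=\nabla W$ on $\operatorname{int}X$ for some $W$. Since $B_i$ does not depend on $x_i$, the function $W$ is multi-affine. The identity extends to $X$ by continuity.
\end{proof}

\subsection{Nash--Cournot games}

Let each $X_i$ be a compact interval with nonempty interior, and let
\[
f_i(x)=g_i(x_i)+bx_i\sum_{j\ne i}x_j,\qquad b>0.
\]
Here $g_i$ is closed, proper, and $\rho$-weakly convex, that is, $g_i+\frac\rho2(\bullet)^2$ is convex. We take the player-wise envelopes of $f_i$ with $\eta\rho<1$. The function $g_i$ may include $\mathbf 1_{X_i}$, as in (B2), or omit it, as in (D2). Define
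\[
r_i\triangleq\prox_{\eta g_i},\qquad w_i(x)\triangleq x_i-\eta b\sum_{j\ne i}x_j,\qquad J_i\triangleq w_i(X).
\]

\begin{proposition}\label{p:cournot}
Let $N\ge3$ and fix $\eta>0$ with $\eta\rho<1$. The smoothed game is potential on $X$ if and only if each $r_i$ is affine on $J_i$, with a slope that does not depend on $i$.
\end{proposition}
\begin{proof}
The maps $r_i$ are Lipschitz, and the smoothed gradient of player $i$ is $(x_i-r_i(w_i(x)))/\eta$. The Jacobian is symmetric if and only if $r_i'(w_i(x))=r_j'(w_j(x))$ for a.e.\ $x\in X$ and all $i\ne j$. This proves sufficiency.

The linear forms $w_i$ and $w_j$ are independent: they have the same nonzero coefficient on a third variable, but different coefficients on $x_i$. Hence $(w_i,w_j)$ maps $\operatorname{int}X$ onto an open set. On every rectangle in that set, Fubini's theorem shows that $r_i'$ and $r_j'$ equal the same constant a.e. Since $\operatorname{int}J_i$ is connected, necessity follows.
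\end{proof}

\begin{example}
In the weakly convex experiment of \cite[Section 5.3]{XS}, we have $N=4$, $X_i=[3,12]$, $b=0.02$, and
\[
g_i(u)=\max\left\{4-\tfrac{u^2}8,\tfrac{u^2}8\right\}-2u+0.02u^2.
\]
Since $\partial g_i(4)=[-2.84,-0.84]$, the map $r_i$ equals $4$ exactly on $[4-2.84\eta,\,4-0.84\eta]$. For $0<\eta<4$, the right endpoint lies in the interior of $J_i=[3-0.72\eta,\,12-0.18\eta]$. So $r_i$ is not affine on $J_i$. Although this game is symmetric and has an exact potential, (D2) fails for every admissible $\eta$, contrary to the statement made there.\hfill$\Box$
\end{example}

\begin{remark}
These obstructions concern the hypothesis, and they do not show that smoothed BR schemes fail. Under Assumption A, let $x\in X$, let $\widehat x_i$ minimize $\bar f_i^\eta(\bullet,x_{-i})+\frac\mu2\|\bullet-x_i\|^2$, and put $\lambda=\eta+1/\mu$. By Proposition~\ref{p:facts}-(iii), $\widehat x_i=x_i+(p-x_i)/(\mu\lambda)$, where $p=\prox_{\lambda\bar f_i(\bullet,x_{-i})}(x_i)$. Convexity and the bound $f_i(p,x_{-i})\le f_i(x)-\|p-x_i\|^2/\lambda$ give
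\[
f_i(\widehat x_i,x_{-i})\le f_i(x)-\mu\|\widehat x_i-x_i\|^2.
\]
So a potential of the \emph{original} game decreases under each exact unilateral update, whether or not $\eta\in\Lambda$.\hfill$\Box$
\end{remark}

\section{Concluding remarks}\label{s:end}

Player-wise Moreau smoothing preserves the equilibria of every convex game, but it preserves potentiality only for a narrow class. With bounded strategy sets, strategic interaction leaves at most one parameter at which the smoothed game is potential. With general strategy sets, the games that are potential for all parameters are exactly those of Definition~\ref{d:split}. This suggests basing the analysis of smoothed asynchronous schemes on a potential of the original game.

Two questions remain open. The first is whether $\Lambda$ can be infinite and bounded; Theorems~\ref{t:two} and~\ref{t:analytic} exclude this for bounded strategy sets and for unconstrained analytic games. The second is a complete classification when the potential is required only on $X$.

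\end{document}
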